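\documentclass[10pt]{article}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nres}{n_{\mathrm{res}}}
\newcommand{\nidle}{n_{\mathrm{idle}}}

\begin{document}

\title{Exact Limits on Message Throughput in Large Peer-to-Peer Systems
with Random Churn and Finite Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Churn and finite buffers cause peers to miss broadcast messages. Harwood and
Ohrimenko analyzed this loss for one buffering rule in their Instantaneous
Message Exchange (IME) model. We bound it for every protocol, allowing
arbitrary coding and knowledge of future churn, and we give matching protocols
that use neither. In our setting $N\to\infty$ peers go online and offline
independently, messages originate at online peers, and control information is
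free. A buffer of $k$ messages is the only storage a peer has, for decoding as
well as for forwarding. For exponential offline periods, online periods that
are mixtures of exponentials (such as Pareto), and announced departures, we
determine the whole optimal trade-off between message rate and coverage.
Unannounced departures multiply the loss by at most a constant. When both
periods are mixtures of exponentials we determine the maximum coverage rate,
which exceeds that of the original rule by a factor of order $N$. For
power-law offline periods we determine the asymptotics of the optimal loss.
Finally, for exponential churn and exchange in rounds with limited bandwidth,
we find the sharp threshold, of order $Nk/\log N$, on the rate at which almost
every message can reach all peers. It is attained by storing one copy of each
message and downloading the oldest messages first.
\end{abstract}

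\section{Introduction}

The members of a peer-to-peer (P2P) network come and go. A peer that is
\emph{offline} when a message is broadcast can obtain it later only if the
other peers have kept it. Those peers have finite buffers, and they go offline
too, taking their buffers with them. This \emph{churn} therefore limits the
\emph{coverage} of a message stream, i.e.\ the fraction of peers that a message
reaches, however fast the links may be.

Harwood and Ohrimenko~\cite{ho} isolated this effect in their
\emph{instantaneous message exchange} (IME) model, where online peers
communicate without limit. They derived mean field equations for the rule that
each peer keeps the $k$ newest messages. They left open the design of
algorithms that reach the maximum coverage rate, and the treatment of Pareto
churn and of limited bandwidth.

Behind these questions is a more basic one: what limit does churn impose on
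\emph{all} protocols? A protocol may keep different messages on different
peers. It may hide a message on an offline peer and show it to everyone when
that peer returns. It may also store coded combinations, so that a message has
no location and no identifiable storage cost. In this paper we find the limit
in the presence of all these possibilities.

\subsection{Limits for all protocols}

Let there be $N$ peers with buffers of size $k$, where $k$ is fixed and
$N\to\infty$. Offline periods (\emph{absences}) have mean $1/\lambda$ and
online periods (\emph{sessions}) have mean $1/\mu$, so a peer is online with
probability $p=\lambda/(\lambda+\mu)$. Messages originate at online peers at
total rate $\alpha$. Control information is free, but all stored message
content counts against the buffers. The \emph{loss} is one minus the coverage.
Its governing parameter is $\sigma=Nk/\alpha$, the time the stream takes to
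fill all buffers.

\begin{enumerate}
\item For exponential absences, sessions that are mixtures of exponentials, and
announced departures, Theorem~\ref{thm:curve} gives the optimal loss for every
$\sigma$. It equals
\[
(1-p)\,e^{-\kappa\sigma}
\]
whenever this is at most $(1-p)^2$, with an explicit constant $\kappa$. For
exponential churn with $\lambda=\mu$, $\kappa=(\frac32-\frac\pi4)\lambda$.
If departures are not announced, loss $e^{-\kappa\sigma}$ is still achievable.

\item When both periods are mixtures of exponentials, Theorem~\ref{thm:rate}
gives the maximum of the coverage rate of~\cite{ho}. For exponential churn it
is $2\lambda^2Nk/(2\lambda+\mu)$. Keeping the $k$ newest messages gives at most
$\lambda k$.

\item For power-law absences and $\sigma\to\infty$, Theorem~\ref{thm:pareto}
shows that the peers can do as well as a server that is always online and owns
all $Nk$ buffer slots, and no better.

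\item For exponential churn, and exchange in rounds with bandwidth
$\rho\alpha>\alpha/p$ per peer, Theorem~\ref{thm:band} gives the sharp threshold
on $\alpha$ for almost every message to reach all $N$ peers. Once $\rho$ is
large enough, the threshold is the same as with unlimited bandwidth. For
$\lambda=\mu$ and short rounds, $\rho=4.51$ suffices.
\end{enumerate}

The buffer limits in all four results come from one inequality,
Lemma~\ref{lem:window}. It compares the gaps between successive deliveries of
a message with the gaps in the presence of a single peer, for all increasing
concave functions of the gap at once. The logarithm of the probability that a
peer misses a message is, up to sign and a constant, a sum of this kind when
absences are exponential. This is what makes an exact answer possible.

\subsection{Related work}

The closest work is~\cite{ho}. We follow its multi-source setting, in which
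only online peers generate messages, but we space the messages regularly. Our
renewal model of churn is the homogeneous case of that of Yao et
al.~\cite{yao}.

Buffers have been studied extensively for epidemic dissemination in mobile
networks. Lindemann and Waldhorst~\cite{lw} model finite buffers, Krifa et
al.~\cite{kbs} derive drop and scheduling policies, and Chen et al.~\cite{csc}
show that under a global timeout the buffer occupancy is proportional to the
logarithm of the inverse loss. These results concern protocols that copy
messages, and do not bound coded protocols.

Haeupler and M\'edard~\cite{hm} and Haeupler, Kim and M\'edard~\cite{hkm} study
network coding with finite buffers in dynamic networks, and the latter show that
it attains the min-cut to each receiver. Their limit is on the memory used for
forwarding: a receiver keeps all the packets it hears until it can decode. In
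the IME model the buffer is all the storage that a peer has, and so we need a
bound that accounts for decoding. Luby~\cite{luby} bounds arbitrary codes under
random node failures, for the different problem of repairing stored data.

We borrow several ideas. The identity that relates gaps to the number of
distinct items in a window is the working-set formula of Denning and
Schwartz~\cite{ds}. Bounding the work done in a window by the initial memory
plus what enters is familiar from Hong and Kung~\cite{hk}.
Lemma~\ref{lem:lln} rests on a uniform law of large numbers of the type studied
by Molchanov~\cite{mol}, and the link between reversibility and mixtures of
exponentials is classical~\cite{keilson}. The bandwidth exponent in
Section~\ref{sec:band} is the usual one for a Markov fluid
queue~\cite{ams,wn}.

\subsection{Organization}

Section~\ref{sec:model} defines the model and proves the general bound.
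Section~\ref{sec:cov} derives the optimal coverage and coverage rate.
Section~\ref{sec:band} treats limited bandwidth, and Section~\ref{sec:conc}
concludes. The Appendix shows how our rules for one buffer slot are run in a
finite network. Table~\ref{notation} lists the main notation. Logarithms are
natural and $x_+=\max(x,0)$.

\begin{table}[htbp]
\caption{Notation}\label{notation}
\begin{center}
\begin{tabular}{cp{0.72\linewidth}}\hline\hline
$N$, $k$, $M$ & number of peers, buffer size, and $M=Nk$\\
$\alpha$, $\sigma$ & message rate, and $\sigma=M/\alpha$\\
$U$, $G$ & length of a session and of an absence\\
$p$ & probability that a peer is online\\
$\nu$ & sessions of a peer per unit time, $\nu=p\mu=(1-p)\lambda$\\
$q(V)$ & probability that a peer is offline at all times in $V$\\
$h(g)$ & probability of being offline at time $0$ and online at time $g$\\
$\varepsilon(\sigma)$ & optimal loss as $N\to\infty$\\
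\hline\hline
\end{tabular}
\end{center}
\end{table}

\section{IME model and a bound for all protocols}\label{sec:model}

\subsection{Churn}

Each peer alternates between independent sessions and absences, distributed as
$U$ and $G$. Both have densities and finite means. The peers are independent
and in equilibrium. Let $O_i$ be the closed set of times at which peer $i$ is
online, and let $O$ be a generic such set. Put
\[
q(V)=\PP[O\cap V=\emptyset],\qquad h(g)=\PP[0\notin O,\ g\in O].
\]
Standard renewal theory gives $h(0)=0$, $h'(0)=\nu$, $h(\infty)=p(1-p)$, and
\begin{equation}\label{eq:Q}
Q(s):=q([0,s])=\nu\,\E(G-s)_+=1-p-\nu\,\E\min(G,s).
\end{equation}
The covariance of the online indicator at lag $g$ is $p(1-p)-h(g)$.

A period is \emph{mixed exponential} if it is exponential with a random rate.
Examples are the exponential law and the Pareto law with tail $(1+x/c)^{-a}$,
$a>1$.

\begin{lemma}\label{lem:mix}
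If $U$ and $G$ are mixed exponential, then $p(1-p)-h(g)$ is a mixture, with
nonnegative weights, of the functions $e^{-xg}$, $x\ge0$. In particular $h$ is
nondecreasing and concave.
\end{lemma}

\begin{proof}
Record the state of a peer together with the rate of its current period. This
is a Markov jump process. Let $m_1$ and $m_0$ be the laws of the rate of a
session and of an absence. The equilibrium flow from $(\text{online},dz)$ to
$(\text{offline},dz')$ is $\nu\,m_1(dz)\,m_0(dz')$, and so is the opposite flow.
Hence the process is reversible and its semigroup is self-adjoint. Apply the
spectral theorem to the centered online indicator.
\end{proof}

\subsection{Protocols}

Message $m=1,2,\dotsc$ is generated at time $m/\alpha$ at an online peer, and is
lost if there is none. The messages are independent uniform strings of $b$
bits. Each peer has a buffer of $kb$ bits, which it retains while offline.

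The \emph{environment} consists of all the sets $O_i$, past and future, the
identities of the generating peers, and shared random bits. It is independent
of the messages and is known to every peer for free. The online peers hold
\emph{exchanges} at times determined by the environment, finitely many in any
bounded interval. In an exchange they compute arbitrary functions of the
environment, their buffers, and any message generated at that instant. They
then overwrite their buffers, and they may \emph{deliver} messages, with their
indices, to their own applications. Deliveries must be correct. The buffers are
the only record of message contents available to later exchanges.

Fix a horizon $H$ with $\alpha H$ an integer. The loss up to $H$ is the expected
fraction of pairs $(i,m)$, $m\le\alpha H$, for which peer $i$ has not delivered
message $m$ by time $H$. The loss of a protocol is its upper limit as
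$H\to\infty$. Until Section~\ref{sec:band} we fix $k$ and $\sigma$ and let
$N\to\infty$. We write $\varepsilon(\sigma)$ for the infimum, over sequences of
protocols, of the lower limit of the loss.

Our constructions use much less freedom. We call a loss \emph{achievable} if,
for every $\eta>0$ and all large $N$, it is met to within $\eta$ by a protocol
that stores only whole messages and does not look at future churn. Departures
are \emph{announced} if a peer may hold an exchange as it leaves. They are
\emph{silent} if the protocol can react to a departure only after the peer has
gone. Our lower bounds on the loss cover both cases.

\subsection{The window bound}

\begin{lemma}\label{lem:count}
Let $Y$ be a function of some independent uniform $b$-bit messages, taking at
most $2^{nb}$ values. Suppose that from $Y$ alone one lists $D(Y)$ of the
messages, with their indices and always correctly. Then $\E D(Y)\le n$.
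\end{lemma}

\begin{proof}
The event $Y=y$ fixes $D(y)$ messages, so $\PP[Y=y]\le2^{-bD(y)}$. Thus
$b\,\E D(Y)$ is at most the entropy of $Y$, which is at most $nb$ bits.
\end{proof}

Call $\varphi$ \emph{admissible} if it is concave and nondecreasing on
$[0,\infty)$, with $\varphi(0)=0$ and $\varphi'(0)<\infty$. Let $V$ be a finite
union of points and bounded intervals, of total length $|V|$, and let
$g_1,g_2,\dotsc$ be the lengths of the gaps between its components. Define
\[
\varphi[V]=\varphi'(0)\,|V|+\sum_j\varphi(g_j),\qquad
K(\varphi)=p\,\varphi'(0)+\nu\,\E\varphi(G).
\]
Thus $K(\varphi)$ is the mean rate of growth of $\varphi[O\cap[0,t]]$.

Given a protocol, let $V_m$ be the finite set consisting of the generation time
of message $m$ and all times up to $H$ at which some peer delivers it. Let
$V_*$ be $V_m$ for a uniformly chosen $m\le\alpha H$.

\begin{lemma}\label{lem:window}
For every protocol, all $N$ and $H$, and every admissible $\varphi$,
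\[
\E\,\varphi[V_*]\le\sigma K(\varphi).
\]
In particular $\E(\max V_*-\min V_*)\le\sigma$.
\end{lemma}

\begin{proof}
First take $\varphi_s(g)=\min(g,s)$, where $0<s\le\infty$. Then
$\varphi_s[V_m]$ is the measure of the set of $t\ge\min V_m$ for which $V_m$
meets $(t,t+s]$. Hence
\[
\sum_m\varphi_s[V_m]=\int_0^H D_t\,dt,
\]
where $D_t$ counts the messages generated by time $t$ and delivered during
$(t,\min(t+s,H)]$.

Condition on the environment and on the messages generated after $t$. Let $A$
be the set of peers that are online at some time in $(t,t+s]$. All deliveries
in this window are determined by the buffers of $A$ just after time $t$. By
Lemma~\ref{lem:count}, the conditional mean of $D_t$ is at most $k|A|$. By
Eq.~\ref{eq:Q},
\[
\E D_t\le M\big(p+\nu\,\E\min(G,s)\big)=MK(\varphi_s).
\]
Integrating and dividing by $\alpha H$ proves the claim for $\varphi_s$.

Every admissible $\varphi$ is a mixture of the $\varphi_s$, with weight
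$-\varphi''(ds)$ on $(0,\infty)$ and $\varphi'(\infty)$ at $s=\infty$. Both sides
of the claim are linear in $\varphi$. The last statement is the case
$s=\infty$, where $K=1$.
\end{proof}

A protocol chooses $V_m$ after seeing the churn. In a large network this choice
cannot be exploited.

\begin{lemma}\label{lem:lln}
The loss up to $H$ is at least $\E\,q(V_*)-o(1)$ as $N\to\infty$, uniformly over
protocols and horizons.
\end{lemma}

\begin{proof}
Let $q_N(V)$ be the fraction of peers with $O_i\cap V=\emptyset$. The loss is at
least $\E\,q_N(V_*)$. By Lemma~\ref{lem:window}, $V_*$ spans more than $T$ with
probability at most $\sigma/T$. By stationarity it therefore suffices to show,
for fixed $T$, that $\sup_V(q(V)-q_N(V))_+\to0$ in probability, where $V$ ranges
over finite subsets of $[0,T]$.

Cut $[0,T]$ into $n$ cells of length $\eta=T/n$. Let $V'$ consist of the first
and last point of $V$ in each cell. A session longer than $\eta$ that meets $V$
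also meets $V'$. Round the points of $V'$ down to multiples of $\eta^2$ to
obtain $V''$. A peer that misses $V''$ also misses $V$, unless it has a session
of length at most $\eta$ meeting $[0,T]$, or it changes state within time
$\eta^2$ after a point of $V''$. These exceptions have probability at most
\[
c_\eta=\nu(T+\eta)\,\PP[U\le\eta]+4n\nu\eta^2 .
\]
Similarly $q(V)\le q(V')\le q(V'')+c_\eta$. There are finitely many sets $V''$,
so the law of large numbers gives $q_N(V)\ge q(V)-2c_\eta-o(1)$ for all $V$
simultaneously. Finally $c_\eta\to0$ as $n\to\infty$.
\end{proof}

\subsection{Schedules}

To construct protocols we divide each buffer into $k$ \emph{slots}. A
\emph{schedule} is a rule for one slot. It depends only on the past of that
peer's churn and on private randomness, is jointly stationary with that churn,
and acts finitely often in bounded time. It \emph{requests} fresh messages at a
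finite mean rate $\beta$. Until a requested message is discarded, which must
eventually happen, it is in one or both of two categories:
\begin{description}
\item[Carried:] it occupies the slot. A slot carries at most one message, and
messages are copied into or out of it only while the peer is online.
\item[Resident:] it is kept somewhere among the online peers. A message is
resident during at most one interval.
\end{description}
A slot is \emph{idle} if its peer is online and it carries nothing. Let
$\nidle$ be the probability of this, and let $\nres$ be the mean number of the
slot's messages that are resident at a given time. Let $W$ be the set of times,
from the request onward, at which a message is resident or is carried by an
online peer. Expectations involving $W$ are averages over requests.

\begin{lemma}\label{lem:run}
If $\beta\sigma\le1$ and $\nres\le\nidle$, then the loss
\[
(1-\beta\sigma)(1-p)+\beta\sigma\,\E\,q(W)
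\]
is achievable with announced departures. It is achievable with silent
departures if also $2\nres\le\nidle$ and the schedule does not act at departure
times.
\end{lemma}

The resident messages are simply kept in idle slots. The proof is in the
Appendix.

\section{Optimal coverage}\label{sec:cov}

\subsection{Coverage of a single message}

In this subsection and the next, $G$ is exponential and $U$ is mixed
exponential. Define
\[
f(g)=-\log\PP[g\notin O\mid 0\notin O]=-\log\Big(1-\frac{h(g)}{1-p}\Big).
\]
By Lemma~\ref{lem:mix} the conditional probability is a mixture of
exponentials, and hence is log-convex. So $f$ is admissible, with
$f'(0)=\lambda$ and
\begin{equation}\label{eq:finf}
f\le f_\infty:=-\log(1-p)\le\frac{p}{1-p}=\frac\lambda\mu .
\end{equation}
Given that a peer is offline, its future is independent of its past. Therefore,
for nonempty $V$,
\begin{equation}\label{eq:score}
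q(V)=(1-p)\,e^{-f[V]}.
\end{equation}
We call $f[V]$ the \emph{score}. The score of a message grows at rate $\lambda$
while it is available online, and jumps by $f(g)$ when it reappears after a gap
of length $g$. Put $F=f(G)$ and
\[
\kappa=K(f)=p\lambda+\nu\,\E F .
\]
For exponential sessions $f(g)=-\log(1-p+pe^{-(\lambda+\mu)g})$, and so
\[
\kappa=\lambda\Big(p-(1-p)\int_0^1\log\big(1-p+p\,u^{1/p}\big)\,du\Big).
\]

\subsection{Total coverage equation}

Let $\ell$ be the positive solution of
\begin{equation}\label{eq:level}
\ell=\sigma\big(p\lambda+\nu\,\E\min(F,\ell)\big).
\end{equation}
It exists and is unique, because the right side is concave, bounded, and
positive at $\ell=0$.

\begin{theorem}\label{thm:curve}
Let absences be exponential and sessions be mixed exponential. For every
$\sigma>0$,
\begin{equation}\label{eq:main}
\varepsilon(\sigma)=(1-p)\Big(e^{-\ell}-\sigma\nu\,\E\big(e^{-\ell}-e^{-F}\big)_+\Big),
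\end{equation}
and this loss is achievable with announced departures. It is at least
$(1-p)e^{-\kappa\sigma}$, with equality when $\kappa\sigma\ge f_\infty$. With
silent departures the loss $e^{-\kappa\sigma}$ is achievable.
\end{theorem}

Thus, for a target loss $\varepsilon\le(1-p)^2$ and announced departures, the
largest message rate is asymptotically $\kappa Nk/\log((1-p)/\varepsilon)$. We
prove the theorem in three parts.

\subsubsection{Lower bound}

Define
\[
\chi(x)=e^{-\ell}\min(x,\ell)+(e^{-\ell}-e^{-x})_+ .
\]
Its derivative is $e^{-\max(x,\ell)}$ and $\chi(0)=0$. So $\chi$ is concave and
subadditive, and $\varphi=\chi\circ f$ is admissible. We have
$e^{-x}\ge(1+\ell)e^{-\ell}-\chi(x)$: this is an equality for $x\ge\ell$, and
it is the tangent line bound for $x<\ell$. Hence every finite $V$ satisfies
\[
e^{-f[V]}\ge(1+\ell)e^{-\ell}-\varphi[V].
\]
By Eq.~\ref{eq:level},
\[
\sigma K(\varphi)=\sigma\big(p\lambda e^{-\ell}+\nu\,\E\chi(F)\big)
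=\ell e^{-\ell}+\sigma\nu\,\E(e^{-\ell}-e^{-F})_+ .
\]
Lemmas~\ref{lem:window} and~\ref{lem:lln} and Eq.~\ref{eq:score} now give the
lower bound in Eq.~\ref{eq:main}. The same lemmas with $\varphi=f$, together
with Jensen's inequality, give $\varepsilon(\sigma)\ge(1-p)e^{-\kappa\sigma}$.
If $\kappa\sigma\ge f_\infty$, then $\ell=\kappa\sigma\ge F$ and the two bounds
coincide.

\subsubsection{Announced departures}

Equality requires that no slot be wasted, and that each message finish with
score exactly $\ell$ unless a single absence takes it further. The following
schedule meets both requirements.
\begin{enumerate}
\item Whenever the peer departs with the slot empty, the slot requests a message
and carries it away.
\item From the peer's next arrival onward, the message leaves the slot at the
first moment when the peer is online and the score is at least $\ell-f_\infty$.
\item The message is then resident until its score is at least $\ell$, and is
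discarded.
\end{enumerate}
The slot regenerates at each request. A cycle has finite mean length, since each
absence adds an independent positive amount to the score. We use the stationary
version of this process.

If $\ell\le f_\infty$, each message makes exactly one trip offline, and its final
score is $\max(\ell,F)$. These requests then occur at rate $\nu$. If
$\ell>f_\infty$, every trip starts from a score below $\ell-f_\infty$, and so the
final score is exactly $\ell$.

A message is resident for at most $f_\infty/\lambda\le1/\mu$, by
Eq.~\ref{eq:finf}. Once it has left the slot, the slot is idle for the rest of
the session. A mixed exponential tail is log-convex, so
$\PP[U>x+y]\ge\PP[U>x]\,\PP[U>y]$. The rest of the session therefore has
conditional mean at least $1/\mu$. It follows that $\nres\le\nidle$.

Now add an independent Poisson stream of requests whose messages are only
resident, for time $\ell/\lambda$ each. Choose its rate so that $\nres=\nidle$.
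The mean number of the slot's messages that are available online is then
$(p-\nidle)+\nres=p$, and every absence carries exactly one message. So score
is produced at mean rate $p\lambda+\nu\,\E F$. Counting the same score message
by message gives
\[
p\lambda+\nu\,\E F=\beta\ell+\nu\,\E(F-\ell)_+ .
\]
Comparison with Eq.~\ref{eq:level} shows that $\beta=1/\sigma$. From the final
scores found above,
\[
\beta\,\E e^{-f[W]}=\beta e^{-\ell}-\nu\,\E(e^{-\ell}-e^{-F})_+ .
\]
Lemma~\ref{lem:run} and Eq.~\ref{eq:score} show that Eq.~\ref{eq:main} is
achievable.

\subsubsection{Silent departures}

If $\kappa\sigma\le f_\infty$, then delivering each message only when it is
generated has loss $1-p\le e^{-\kappa\sigma}$. Otherwise give the slot a counter
that grows at rate $\lambda$ during sessions, and jumps by $f(g)$ on arrival
from an absence of length $g$. Start it uniformly in $[0,\kappa\sigma)$, so that
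it is stationary modulo $\kappa\sigma$. Whenever it passes a multiple of
$\kappa\sigma$, the slot shows its message to the online peers and replaces it
with a fresh one.

The counter grows at mean rate $\kappa$ and no jump passes two multiples, so
$\beta=1/\sigma$. Each message collects a score of at least
$\kappa\sigma-f_\infty$, so $q(W)\le e^{-\kappa\sigma}$. Since $\nres=0$,
Lemma~\ref{lem:run} applies. This completes the proof of
Theorem~\ref{thm:curve}.\qed

\subsection{Coverage rate}

The coverage rate of~\cite{ho} counts only the coverage beyond the base level
that needs no buffering. Here that level is $p$, so the coverage rate is
\[
C^*=\alpha\,\frac{1-p-\text{loss}}{1-p}.
\]
If all peers keep the $k$ newest messages, a message survives for time $k/\alpha$
(apart from the rare times when no peer is online). Eq.~\ref{eq:Q} then gives
$C^*\le\lambda k$, which is approached as $\alpha\to\infty$.

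\begin{theorem}\label{thm:rate}
Let sessions and absences be mixed exponential. With announced or with silent
departures, the supremum of the limiting coverage rate per buffer slot is
\[
\sup_{\sigma>0}\frac{1-p-\varepsilon(\sigma)}{(1-p)\,\sigma}
=\lambda\big(p+\E h(G)\big),
\]
and it is approached by achievable losses as $\sigma\to0$. For exponential
churn it equals $2\lambda^2/(2\lambda+\mu)$.
\end{theorem}

\begin{proof}
The right side is $K(h)/(1-p)$, and $h$ is admissible by Lemma~\ref{lem:mix}. A
peer that meets a finite set $V$ is either online at its first point, or offline
at one point and online at the next. So $1-q(V)\le p+h[V]$.
Lemmas~\ref{lem:window} and~\ref{lem:lln} give
$1-p-\varepsilon(\sigma)\le\sigma K(h)$.

Conversely, fix $\tau>0$. At each arrival, and after every further time $\tau$
in the session, let the slot show its message and replace it. In each cycle of
a session and an absence, $\lfloor U/\tau\rfloor$ messages are available at two
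times $\tau$ apart, and one more is available at two times $G$ apart. Since
$q(\{0,g\})=1-p-h(g)$, Lemma~\ref{lem:run} gives, for $\sigma\le1/\beta$ and
silent departures,
\[
\frac{1-p-\text{loss}}{\sigma}\ge
\nu\big(h(\tau)\,\E\lfloor U/\tau\rfloor+\E h(G)\big).
\]
As $\tau\to0$ the right side tends to $\nu(\nu/\mu+\E h(G))=K(h)$.

For exponential churn $h(g)=p(1-p)(1-e^{-(\lambda+\mu)g})$, so
$\E h(G)=p(1-p)/(1+p)$, which gives the stated value.
\end{proof}

\subsection{Pareto absences}

A server that is always online and keeps each message for time $\sigma$ uses $M$
slots and has loss $Q(\sigma)$. For exponential absences this is
$(1-p)e^{-\lambda\sigma}$. Since $\kappa<\lambda$, the peers then do
exponentially worse than the server. For power-law absences the difference
disappears.

\begin{theorem}\label{thm:pareto}
For any session and absence laws of Section~\ref{sec:model},
$\varepsilon(\sigma)\ge Q(\sigma)$. If $\PP[G>x]\sim cx^{-a}$ with $c>0$ and
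$a>1$, then a loss of $(1+o(1))\,Q(\sigma)$ as $\sigma\to\infty$ is achievable
with silent departures.
\end{theorem}

\begin{proof}
We have $q(V)\ge Q(\max V-\min V)$, and $Q$ is convex and nonincreasing. The
lower bound follows from Lemmas~\ref{lem:window} and~\ref{lem:lln} and Jensen's
inequality.

Fix a small $\eta>0$ and put $T=(1-2\eta/p)\sigma$. With probability $2\eta/p$
a slot makes no requests at all. Otherwise it requests a message every $T$ time
units, with a uniform phase. Measure time from a request. The message is
resident during $[0,\eta T]$. If the slot's peer, which we call the holder, is
online in this interval, it takes a copy and carries it until time $T$. Then
$\beta\sigma=1$ and $2\nres\le2\eta\le\nidle$, so Lemma~\ref{lem:run} applies.

Consider a peer that starts a session at time $0$ and an independent peer in
equilibrium. Let $\zeta(s)$ be the probability that they are never online
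together in $[0,s)$. The first peer is online at $n$ times that are as far apart
as we wish. The covariances of the second tend to zero, so by Chebyshev's
inequality such times can be chosen so that it misses all of them with
probability at most $1/(np)$. Hence $\zeta(s)\to0$ as $s\to\infty$.

Let $J$ be the first time, from the request onward, at which another given peer
is online. Then $\PP[J>s]=Q(s)$. If $J\le\eta T$, that peer meets $W$. If
$\eta T<J\le(1-\eta)T$, it meets $W$ unless the holder took no copy or the two
are never online together in $[J,J+\eta T)$. By independence and renewal at $J$,
\[
\E\,q(W)\le Q((1-\eta)T)+Q(\eta T)\big(Q(\eta T)+\zeta(\eta T)\big).
\]
Since $Q(s)\sim\nu c\,s^{1-a}/(a-1)$, the second term is $o(Q(\sigma))$. The
ratio of the first term to $Q(\sigma)$ tends to $((1-\eta)(1-2\eta/p))^{1-a}$.
Let $\eta\to0$.
\end{proof}

\section{Limited bandwidth}\label{sec:band}

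We now limit communication, and ask that messages reach \emph{all} peers.

\subsection{Exchange in rounds}

Let $U$ and $G$ be exponential. Exchanges take place only in \emph{rounds}, at
the multiples of a fixed $\delta>0$. In each round a source hands $\alpha\delta$
new messages to online peers, which the protocol chooses on the basis of the
environment. An online peer may send at most $\rho\alpha\delta b$ bits per round
and receive at most as many, counting those from the source. It computes from
the environment, its own buffer and the bits it receives. Data may be forwarded
within a round; we do not model propagation delay. We assume $p\rho>1$, so that
the mean bandwidth of a peer exceeds the stream rate.

Let $X_i(t)\in\{0,1\}$ indicate that peer $i$ is online in round $t$. This is a
Markov chain. Let $P$ be its transition matrix, and let $R$ be its return time
to state $1$, so that $\E R=1/p$. Define
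\[
\kappa_\delta=\frac p\delta\,\E f(\delta R),\qquad
\Lambda_\rho(\theta)=\log\operatorname{spr}
\Big(P\operatorname{diag}\big(e^{\theta\delta},e^{\theta\delta(1-\rho)}\big)\Big),
\]
where $\operatorname{spr}$ is the spectral radius. The function $\Lambda_\rho$
is convex and analytic. It vanishes at $0$, has slope $\delta(1-p\rho)<0$ there,
and is at least $\theta\delta+\log P_{00}$. So it is strictly convex and has a
unique positive zero $\gamma_\delta$.

Call a sequence of protocols \emph{complete} if the long-run expected fraction
of messages delivered by all $N$ peers tends to $1$ as $N\to\infty$.

\begin{theorem}\label{thm:band}
In the round model with exponential churn, fix $k$, $\delta$ and $\rho>1/p$, and
let $\alpha\sim c\,Nk/\log N$ with $c>0$.
\begin{enumerate}
\item If $c>\min(\kappa_\delta,\gamma_\delta)$, no sequence of protocols is
complete.
\item If $c<\min(\kappa_\delta,\gamma_\delta)$, there is a complete sequence
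that does not look at future churn. Each message is stored uncoded on one peer
for a fixed time, and peers download the oldest available messages first.
\end{enumerate}
\end{theorem}

The constants simplify as $\delta\to0$. Returns with $R=1$ contribute $p\lambda$
to $\kappa_\delta$ in the limit and the others contribute $\nu\,\E F$, so
$\kappa_\delta\to\kappa$. Also $\Lambda_\rho(\theta)/\delta$ tends to the largest
eigenvalue of
\[
\begin{pmatrix}\theta-\lambda&\lambda\\ \mu&\theta(1-\rho)-\mu\end{pmatrix},
\qquad\text{so that}\qquad
\gamma_\delta\to\lambda-\frac{\mu}{\rho-1}.
\]
For short rounds, bandwidth therefore has no effect on the threshold once
$\rho>1+\mu/(\lambda-\kappa)$. For $\lambda=\mu$ this value is
$1+4/(\pi-2)\approx4.504$.

In the proof we rescale time so that $\delta=1$. Note that
$\sigma\sim c^{-1}\log N$.

\subsection{The buffer limit}

Suppose $c>\kappa_1$. By decomposing according to the last online round, a peer
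is online in at least one of $s$ consecutive rounds with probability
$p\,\E\min(R,s)$. The proof of Lemma~\ref{lem:window}, with a sum over rounds
in place of the integral, gives
$\E\,\varphi_s[V_*]\le\sigma p\,\E\min(R,s)$ for $s=1,2,\dotsc,\infty$. On the
integers $f$ is a mixture of these $\varphi_s$. Hence
\[
\E f[V_*]\le\kappa_1\sigma,\qquad\E(\max V_*-\min V_*)\le\sigma .
\]
Choose $\eta>0$ with $\kappa_1\sigma\le(1-3\eta)\log N$ for large $N$. By Markov's
inequality, with probability at least $\eta$ the set $V_*$ has score at most
$(1-\eta)\log N$ and spans at most $\sigma/\eta$ rounds.

For a given generation round there are at most $2^{\sigma/\eta}=N^{O(1)}$ such
sets. By Eq.~\ref{eq:score}, each of them is met by all $N$ peers with
probability at most $\exp(-(1-p)N^\eta)$. A union bound shows that an expected
fraction $\eta-o(1)$ of the messages, at least, miss some peer.

\subsection{The bandwidth limit}

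Suppose $c>\gamma_1$. Choose $c'\in(\gamma_1,c)$, and put
\[
x=\frac{\log N}{c'},\qquad v=\Lambda_\rho'(\gamma_1)>0,\qquad
T=\lceil x/v\rceil,\qquad Z_i=\sum_{t=1}^T\big(1-\rho X_i(t)\big).
\]
As an additive functional of a finite irreducible chain, $Z_i/T$ satisfies the
large deviation principle with rate
$I(z)=\sup_\theta(\theta z-\Lambda_\rho(\theta))$~\cite[Theorem 3.1.2]{dz}. Here
$I(v)=\gamma_1v$, and $I$ is continuous at $v$ by the strict convexity of
$\Lambda_\rho$. So $\PP[Z_i\ge x]\ge N^{-\gamma_1/c'-o(1)}$, and with probability
$1-o(1)$ some peer $j$ has $Z_j\ge x$.

Condition on such an environment, and on all messages other than the $\alpha T$
generated in rounds $1,\dotsc,T$. During these rounds $j$ receives at most
$\alpha(T-x)b$ bits. By Lemma~\ref{lem:count} it delivers on average at most
$\alpha(T-x)$ of these messages by round $T$. All later deliveries are determined
by the $N$ buffers after round $T$, and so add on average at most
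$M=\alpha\sigma$. Peer $j$ therefore misses an expected fraction at least
$(x-\sigma)/T$, which is bounded away from zero. The same holds in every block
of $T$ rounds. This proves the first part of Theorem~\ref{thm:band}.

\subsection{One copy, oldest first}

Suppose $c<\min(\kappa_1,\gamma_1)$. Choose
$\theta\in(c,\min(\kappa_1,\gamma_1))$, then $\rho'<\rho$ with
$\Lambda_{\rho'}(\theta)<0$, and $\eta>0$ small enough that
$(\theta-\eta)(1-\eta)>c$. By convexity $p\rho'>1$. Put
$T=\lfloor(1-\eta)\sigma\rfloor$ and $d=\lceil\rho'\alpha\rceil$. In round $t$:
\begin{enumerate}
\item Each new message is given to an online peer with a free slot, its
\emph{holder}, which stores and delivers it. If there is no such peer, it is
dropped.
\item Each online peer downloads and delivers up to $d$ messages that it lacks
and whose holders are online, oldest first.
\item The slots holding messages of round $t-T$ become free.
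\end{enumerate}
The peers that download a given message pass it along a chain starting at its
holder. So each peer sends and receives at most $d+k\le\rho\alpha$ messages per
round, for large $N$.

Fix a message $m$ and call its generation round $0$. We show that it reaches all
peers with probability $1-o(1)$, uniformly in $m$. Given the past, the peers are
online in the next round independently, each with probability at least
$\xi=P_{01}$. Before round $0$ at most $\alpha T\le(1-\eta)M$ slots are in use,
so at least $\eta N$ peers have a free slot. Since $\alpha=o(N)$, with
probability $1-o(1)$ the message $m$ gets a holder $i$.

\subsubsection{Backlog of a receiver}

Fix a peer $j$. Let $x_t$ count the messages generated in rounds up to
$\min(t,0)$ that, after round $t$, are still stored and have not been delivered
by $j$. Then $x_t\le\alpha T$, and $x_t=0$ before the stream starts. Let $y_t$ be
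the number of messages counted by $x_{t-1}$ whose holders are online in round
$t$. These have priority, so
\begin{equation}\label{eq:backlog}
x_t\le x_{t-1}+\alpha\mathbf 1\{t\le0\}-X_j(t)\min(d,y_t).
\end{equation}
Each holder has at most $k$ of them. When $x_{t-1}\ge d$, Hoeffding's inequality
gives $y_t\ge\xi x_{t-1}/2$, except with conditional probability at most
$\exp(-\xi^2d/(2k))$. As $d$ is of order $N/\log N$, with probability $1-o(1)$
there is no such exception for any $j$ or any $-N<t\le T$. Since $p\rho'>1$, a
Chernoff bound also gives, with probability $1-o(1)$,
\begin{equation}\label{eq:past}
\rho'\sum_{r=-N+1}^{0}X_j(r)>N+T\qquad\text{for all }j.
\end{equation}
Assume that both events hold, and put $B=2d/\xi$.

Let $u$ be the last round in $[-N,-1]$ with $x_u<B$. It exists, because otherwise
every online round in $(-N,0]$ removes $d$ messages, and Eqs.~\ref{eq:backlog}
and~\ref{eq:past} give $x_0<0$.

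Suppose that $x_t\ge d$ for some $0\le t\le T$. Consider the rounds
$r\in[u+2,t]$ in which $j$ is online. Each one with $x_{r-1}\ge B$ removes $d$
messages, so there are at most $(B+\alpha|u|)/d\le2/\xi+|u|/\rho'$ of these.
Each one with $x_{r-1}<B$ has $r\ge1$, by the choice of $u$. From round $0$ on
the backlog does not increase, so $d\le x_{r-1}<B$ and the round multiplies the
backlog by at most $1-\xi/2$. The number $n$ of these rounds therefore satisfies
$(1-\xi/2)^n\ge\xi/2$. Hence, for a constant $n_0$ depending only on $\xi$,
$x_t\ge d$ implies the event
\[
E_t=\Big\{\sum_{r=u+1}^{t}X_j(r)\le\frac{|u|}{\rho'}+n_0
\text{ for some }u<0\Big\}.
\]
For a given $u$, this inequality says that
$\sum_{r=u+1}^t(1-\rho'X_j(r))\ge t-\rho'n_0$. Chernoff's bound and the
Perron--Frobenius theorem give constants $C_1$ and $C_2\ge1$ with
\begin{equation}\label{eq:Et}
\PP[E_t]\le\sum_{u<0}C_1e^{-\theta t}e^{(t+|u|)\Lambda_{\rho'}(\theta)}
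\le C_2e^{-\theta t}.
\end{equation}
We let $E_{-1}$ be the certain event.

\subsubsection{Meeting the holder}

Let $D$ be the first $t\in[0,T]$ with $x_t<d$, or $D=T$ if there is none. Then
$E_{D-1}$ holds. In any round of $(D,T]$ in which $i$ and $j$ are both online,
$j$ obtains $m$ if it still lacks it. Let $W_t$ be the set of rounds in $(t,T]$
in which $i$ is online. If $j$ misses $m$, then $j\ne i$ and, for some
$0\le t\le T$,
\begin{equation}\label{eq:miss}
E_{t-1}\text{ holds and $j$ is offline throughout }W_t .
\end{equation}

From round $0$ on, the holder follows the Markov chain started online. Let $S_t$
be the score of its online rounds in $[0,t]$. The renewal-reward theorem gives
$S_t/t\to\kappa_1$ almost surely. So with probability $1-o(1)$, for all $t\le T$,
\[
f[W_t]\ge S_T-S_t-f_\infty\ge\kappa_1(T-t)-\eta T,
\]
where $f[\emptyset]=0$. Condition on the history up to round $0$, on such a
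trajectory of the holder, and on the trajectory of $j\ne i$ up to round $t$.
This determines $E_{t-1}$. By the Markov property, $j$ then misses $W_t$ with
probability at most $e^{-f[W_t]}$. By Eq.~\ref{eq:Et} and $\theta<\kappa_1$, the
event in Eq.~\ref{eq:miss} occurs together with such a trajectory with
probability $O(e^{-(\theta-\eta)T})$.

Summing over $j$ and $t$, the probability that $m$ misses some peer is at most
\[
o(1)+O\big(NT\,e^{-(\theta-\eta)T}\big)
=o(1)+N^{1-(\theta-\eta)(1-\eta)/c+o(1)}=o(1).
\]
This completes the proof of Theorem~\ref{thm:band}.\qed

\section{Conclusion}\label{sec:conc}

Churn does impose a limit on broadcast that holds for every protocol and
topology, as Harwood and Ohrimenko proposed. The limit is set by the total
buffer space $Nk$, and it lies far above the throughput of the rule they
analyzed. In each case where we determined it, it is reached without coding and
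without knowledge of future churn. Theorem~\ref{thm:band} also supports the IME
idealization: in the round model, a fixed multiple of the stream rate gives the
same threshold as unlimited bandwidth.

Questions that we have not settled include: (\emph{i}) the exact loss under
silent departures, which Theorem~\ref{thm:curve} gives only to within a factor
$1/(1-p)$; (\emph{ii}) the whole trade-off curve for non-exponential absences;
and (\emph{iii}) the cost of propagation delay, sparse overlays and control
traffic.

\appendix
\section{Running the schedules}

We prove Lemma~\ref{lem:run}. Let $n_c=1$ for announced departures and $n_c=2$
for silent ones, so that $n_c\nres\le\nidle$. Fix $\eta>0$. Independently with
probability $\eta$, a peer is made passive and requests nothing. The other peers
run the schedule in every slot. The means per slot become
\[
\beta'=(1-\eta)\beta<1/\sigma,\qquad \nres'=(1-\eta)\nres,\qquad
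\nidle'\ge n_c\nres'+\eta p .
\]

Divide time into intervals of length $\Delta$. The protocol is as follows.
\begin{enumerate}
\item Each new message is delivered by all online peers, and is kept resident
until the end of the next interval.
\item The requests in an interval are served with distinct messages from the
previous interval.
\item Each resident message is stored in idle slots of $n_c$ different peers.
When one of these slots ceases to be idle, its copy is moved. After a silent
departure it is restored from the other copy; almost surely no two peers depart
together.
\item At every arrival and every request, the online peers deliver all messages
that they jointly hold.
\item If a step lacks a slot or a fresh message, the message or request concerned
is abandoned. The schedules continue unchanged.
\end{enumerate}

In a given interval, let $A_1$ be the number of requests, $A_2$ the number of
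requests whose messages are scheduled to be resident at some time in it, and
$A_3$ the number of slots that are idle throughout it. Each is a sum of $N$
independent, identically distributed, integrable terms. We have
\[
\E A_1=M\beta'\Delta,\qquad \E A_2\le M(\nres'+\beta'\Delta),\qquad
\lim_{\Delta\to0}\E A_3/M=\nidle' .
\]
Call the interval \emph{good} if
\[
A_1\le\alpha\Delta-1\qquad\text{and}\qquad
n_c\,(A_2+2\alpha\Delta+2)+2k\le A_3 .
\]
For small fixed $\Delta$, the law of large numbers shows that an interval is good
with probability $1-o(1)$. If an interval and its predecessor are both good,
then no request is spoiled in it. The term $2k$ leaves room to place copies on
different peers. Otherwise at most $A_1+A_2$ requests are spoiled in it. Since
$(A_1+A_2)/N$ is uniformly integrable, the mean number spoiled per interval,
after the first, is $o(N)$.

A fraction $\beta'\sigma-o(1)$ of the messages thus follow their schedules. Each
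is delivered by every peer that meets its set $W$, and $W$ is independent of the
$N-1$ peers that do not own the slot. Every other message reaches the peers that
are online when it is generated, and the fraction of such peers tends to $p$ in
mean. The sets $W$ are almost surely bounded, so the ends of $[0,H]$ have no
effect as $H\to\infty$. The loss is therefore at most
\[
(1-\beta'\sigma)(1-p)+\beta'\sigma\,\E\,q(W)+o(1).
\]
Letting $\eta\to0$ proves the lemma.\qed

\end{document}
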